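# The Wasserstein Limit of Second-order Sinkhorn Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian geometry induced by the Sinkhorn divergence has been proposed as a statistically tractable substitute for Wasserstein geometry. Its limit theory assumes that minimizing geodesics are unique, nonconjugate and of positive density. Moreover, its geodesics and parallel transport have not been shown to approximate the Wasserstein ones. We resolve both issues for kernels of Matérn type on the flat torus. For Matérn kernels of Sobolev order at most three, and for an open set of kernels in every dimension, any two smooth positive densities are joined at all small bandwidths $h$ by a unique minimizing geodesic. This geodesic is smooth, positive and nonconjugate. The geodesic, the logarithmic map and parallel transport have complete expansions in $C^\infty$, whose leading terms are McCann's interpolant, the Brenier displacement and Wasserstein parallel transport. For the remaining kernels the same holds under an explicit bound on the stretching of the Brenier map at its fixed points, and this hypothesis cannot be dropped. In contrast, the differential of the Sinkhorn exponential map grows exponentially in $1/h$. As an application, we obtain a $\sqrt n$-limit theorem and bootstrap consistency for functionals of unregularized Wasserstein parallel transport.

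## 1 Introduction

Entropic optimal transport is easier to compute and to estimate than unregularized transport, but its cost is not a distance. Lavenant et al. (2024) recovered a geometry from it by taking the Hessian of the Sinkhorn divergence as a metric tensor. For kernels of Matérn type, Saidi, Gunsilius and Mena (2026), henceforth SGM, constructed the Levi-Civita connection of this metric. They proved $\sqrt n$-limit theorems for its geodesics, logarithmic map and parallel imputation, with the aim of using these operations in place of the Wasserstein ones.

Two steps are missing from this program. First, the limit theorems assume that the population geodesic is the unique minimizer, has a density bounded below, and has nonconjugate endpoints. SGM leave open whether positivity follows from conditions on the endpoints. None of the three properties is automatic: the energy is not convex, and the probability measures have empty interior in the space where the geodesic equation is posed. Second, the Sinkhorn operations have not been shown to approximate the operations they are meant to replace.

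We supply both steps on the torus. Informally, when the bandwidth $h$ is small and the endpoints satisfy an explicit stability condition, the three hypotheses hold and

$$\Theta_h\sim\Theta_{W_2}+h^2\Theta_1+h^4\Theta_2+\cdots\quad\text{in }C^\infty,$$

where $\Theta$ is the geodesic, the logarithmic map or parallel transport.

*Contributions.*

1. *Analytical.* The main result is Theorem 2.8, on geodesics and the logarithmic map. Theorem 2.10 treats parallel transport. The stability condition holds for **every** pair of smooth positive densities if the kernel is Matérn of order at most three. This includes the one-dimensional Matérn-5/2 kernel, for which SGM observed positivity numerically on an interval. It also holds for every pair under an open set of kernels of each order and in each dimension. Two further results mark the limits of the approximation. The exponential map is exponentially ill-conditioned (Theorem 2.11), and smooth convergence fails for Matérn kernels that are too close to the Gaussian (Theorem 2.12).

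2. *Statistical.* Our stability estimates are polynomial in $1/h$, so the bandwidth can shrink with the sample size. Extrapolated plug-in estimators then satisfy a $\sqrt n$-limit theorem centered at Wasserstein parallel transport (Theorem 3.1).

*Outline of the paper.* Section 2.1 contains the main idea. An exact identity reduces the comparison of a geodesic with all competitors to an upper bound for a linear self-adjoint operator. Section 2.2 identifies the Otto calculus as the leading term of the Sinkhorn calculus, and Section 2.3 gives the operator bound. The geometric theorems follow in Sections 2.4–2.6 and the limit theorem in Section 3. Longer proofs are in the appendices.

### 1.1 Related Work

*Sinkhorn geometry.* The metric, its RKHS coordinates and the existence of minimizers are due to Lavenant et al. (2024). Discretizations are studied by Lavenant, Luckhardt and Schmitzer (2026). We take from SGM the use of Matérn kernels and the extension of the geometry to signed distributions. Navas (2026) constructs the connection on a manifold of positive densities, including for periodic Matérn kernels, and computes the gradients of mean values. Hardion and Lavenant (2025) showed that these gradients generate rotations of the RKHS sphere. That observation is the starting point of Section 2.1.

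*Vanishing regularization.* For the quadratic cost, Mordant and Xu (2026) prove convergence of the metric, Christoffel symbols and curvature for finitely supported measures under horizontal perturbations. Xu (2026) proves convergence of the metric tensor at a fixed density. These are statements at a single measure. They do not control minimizers, which may oscillate at the scale of the bandwidth. Our limiting objects are those of Otto (2001), Lott (2008) and Ambrosio and Gigli (2008).

*Inference for unregularized transport.* Limit theorems for Brenier maps, potentials and their functionals appear in Manole et al. (2023), González-Sanz, Mordant and Sheng (2026) and Kono (2026). Saidi et al. (2026) use Wasserstein parallel transport to predict distributional dynamics. Richardson extrapolation in the regularization parameter was applied to Sinkhorn divergences by Chizat et al. (2020).

### 1.2 Notation

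We identify measures with their densities and write $\mu(f)$ for the action of a distribution on a function. The spaces $H_0^{-s}$ and $H_1^{-s}$ consist of the distributions in $H^{-s}(X)$ of mass zero and one. Spatial derivatives are denoted by $\nabla$, covariant derivatives by $\nabla^{\rm LC}$, and Fréchet derivatives by $\mathrm D$.

All statements are meant for sufficiently small $h$. A quantity is *polynomially bounded* if it is $O(h^{-p})$ for some $p$, and *negligible* if it is $O(h^N)$ for every $N$. The exponent $p$ may change from line to line but never depends on the densities.

Let $P$ be a compact box of parameters. A family $a^h\in C^\infty(P\times X)$ is *expandable* if there are smooth $a_j$ such that

$$a^h-\sum_{j<N}h^{2j}a_j=O(h^{2N})\quad\text{in }C^k,\text{ for all }N,k.$$

We write $\bar a=a_0$ for its leading term. An expandable family of probability densities is *regular* if its leading term is positive.

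A family of maps $F_h$ between fixed Banach spaces is *tame at $x_h$* if, for some $p$, it extends holomorphically to the complex ball of radius $h^p$ about $x_h$ and is bounded there by $h^{-p}$. Appendix A collects the properties of tame maps.

### 1.3 Preliminaries

**Assumption 1.1.** The domain is $X=\mathbb R^d/(2\pi\mathbb Z)^d$. Fix an integer $s>d/2$ and numbers $\lambda_1,\dots,\lambda_s>0$ with sum $1/2$. Put

$$\ell(\xi)=\sum_j\log(1+\lambda_j|\xi|^2),\qquad L=\prod_j(1-\lambda_jh^2\Delta).$$

With $\kappa$ the convolution kernel of $L^{-1}$, the regularization is $\varepsilon=2h^2$ and the cost is $c(x,y)=-\varepsilon\log(\kappa(x-y)/\kappa(0))$.

The kernel $\kappa$ is a mixture of heat kernels and has positive summable Fourier coefficients. It is therefore continuous, positive, positive definite and universal. Equal $\lambda_j$ give the periodic Matérn kernel of order $s$, whose smoothness parameter is $s-d/2$.

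The RKHS of $\kappa$ is the Banach algebra $\mathcal H=H^s(X)$ with inner product $\langle u,v\rangle=\int u\,Lv$. Its norm $\|\cdot\|$ is equivalent to the usual Sobolev norm with polynomially bounded constants.

*The metric.* We use the following facts from Lavenant et al. (2024, Sections 4–5), rewritten in terms of $L$. For $\mu\in\mathcal P(X)$, the symmetric Schrödinger system $\beta L\beta=\mu$ has a unique positive solution $\beta=B_\mu\in\mathcal H$, and $\|\beta\|=1$. The operator

$$Jv=L^{-1}(v\,L\beta/\beta)$$

is the self-transport operator conjugated by $\beta$. It is compact, self-adjoint and nonnegative, fixes $\beta$, and has norm less than one on $\beta^\perp$. On $\beta^\perp$ the metric is

$$g_\beta(v,v)=h^2\langle Sv,v\rangle\ge h^2\|v\|^2,\qquad S=(1+J)(1-J)^{-1}.\tag{1}$$

The squared distance $d_S^2(\mu,\nu)$ is the minimum of

$$\mathscr E=\int_0^1g_{\beta_t}(\dot\beta_t,\dot\beta_t)\,dt\tag{2}$$

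over curves of probability measures from $\mu$ to $\nu$ with $\beta\in H^1([0,1];\mathcal H)$.

As in SGM, the formula for $g$ defines an analytic Riemannian metric on a neighborhood of $B[\mathcal P(X)]$ in the unit sphere, the *ambient manifold*. The map $\beta\mapsto\beta L\beta$ has invertible derivative $\beta L(1+J)$, so it is a local chart with values in $H_1^{-s}$. The standard theory of Hilbert manifolds applies (Lang, 1999).

*Potentials.* For $f\in\mathcal H$ let $M_f$ be multiplication by $f$. Its adjoint on $\mathcal H$ is $M_f^*=L^{-1}fL$. Put $A_f=h^{-2}(M_f-M_f^*)$ and $N_f=\frac12(M_f+M_f^*)$. Then

$$A_f\beta=h^{-2}(1-J)(f\beta),\qquad 2N_f\beta=(1+J)(f\beta).\tag{3}$$

By (1), $A_f\beta$ is the gradient of $\mu\mapsto\mu(f)=\langle\beta,N_f\beta\rangle$. Every tangent vector equals $A_f\beta$ for a unique $f\in\mathcal H/\mathbb R$, its *potential*. In the chart this vector is

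$$G_\mu f=\beta L(1+J)A_f\beta\in H_0^{-s}.$$

A tangent field is called expandable if its mean-zero potential is.

*Wasserstein geometry.* Between smooth positive densities $\mu,\nu$, the optimal map is a smooth diffeomorphism $T=\mathrm{id}+\nabla\bar\varphi_0$ with $\nabla T>0$ (Cordero-Erausquin, 1999). Let $T_t=\mathrm{id}+t\nabla\bar\varphi_0$. McCann's interpolant $\bar\mu_t=(T_t)_\#\mu$ has velocity $\nabla\bar\varphi_t=\nabla\bar\varphi_0\circ T_t^{-1}$. With potentials taken modulo constants,

$$\partial_t\bar\mu+\operatorname{div}(\bar\mu\nabla\bar\varphi)=0,\qquad\partial_t\bar\varphi+\tfrac12|\nabla\bar\varphi|^2=0.\tag{4}$$

Along any smooth positive solution of the first equation, the field $\nabla\bar f$ is Wasserstein parallel when (Lott, 2008)

$$\operatorname{div}\big(\bar\mu(\nabla\partial_t\bar f+\nabla^2\bar f\,\nabla\bar\varphi)\big)=0.\tag{5}$$

## 2 Sinkhorn Geometry at Small Bandwidth

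### 2.1 The Excess Energy

Define

$$C_{\varphi,f}=\tfrac12\big([M_f,A_\varphi]+[M_\varphi,A_f]\big),\qquad\gamma(\varphi,f)=2\beta^{-1}(1+J)^{-1}C_{\varphi,f}\beta.$$

The operator $C_{\varphi,f}$ is self-adjoint and does not depend on $\beta$, and $C_{\varphi,\varphi}=h^{-2}[M_\varphi^*,M_\varphi]$. By (3), $\gamma$ is characterized by $N_\gamma\beta=C_{\varphi,f}\beta$. The gradient property gives

$$g_\beta(A_\varphi\beta,A_\varphi\beta)=2\langle N_\varphi\beta,A_\varphi\beta\rangle=\langle\beta,C_{\varphi,\varphi}\beta\rangle.$$

Thus the cometric is a quadratic form in $\beta$.

**Lemma 2.1 (The connection in potentials).** Along a curve with $\dot\beta=A_\varphi\beta$,

$$\nabla_t^{\rm LC}(A_f\beta)=A_{\dot f+\gamma(\varphi,f)/2}\,\beta+\tfrac12[A_f,A_\varphi]\beta.\tag{6}$$

*Proof.* For gradient fields $Y,Z$, symmetry of Hessians gives $\nabla^{\rm LC}_YZ+\nabla^{\rm LC}_ZY=\operatorname{grad}g(Y,Z)$. The difference of these two derivatives is the Lie bracket. Take $Y=A_\varphi\beta$ and $Z=A_f\beta$ with frozen potentials. The bracket is $[A_f,A_\varphi]\beta$. The function $g(Y,Z)=\langle\beta,C_{\varphi,f}\beta\rangle$ has differential $2\langle N_\gamma\beta,\cdot\rangle$, hence gradient $A_\gamma\beta$. The time dependence of $f$ contributes $A_{\dot f}\beta$. ∎

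Given a $C^2$ curve with velocity potential $\varphi$, abbreviate $\gamma=\gamma(\varphi,\varphi)$ and set

$$V=\dot\varphi+\tfrac12\gamma,\qquad Q=C_{\varphi,\varphi}-N_\gamma,\qquad u^\circ=\dot u-A_\varphi u.$$

By (6), $V$ is the potential of the covariant acceleration. The operator $Q_t$ is self-adjoint, $Q_t\beta_t=0$, and $\beta^\circ=0$.

**Proposition 2.2 (Excess energy).** Let $\beta'=\beta+u$ be any $H^1$ curve in the ambient manifold, and put $\mu'=\beta'L\beta'$. Then

$$\mathscr E(\mu')-\mathscr E(\mu)=2\big[(\mu'-\mu)(\varphi)\big]_0^1-2\int_0^1(\mu'-\mu)(V)\,dt+\int_0^1\big(g_{\beta'}(u^\circ,u^\circ)-\langle u,Qu\rangle\big)dt.\tag{7}$$

*Proof.* We have $\dot\beta'-A_\varphi\beta'=u^\circ$. Completing the square gives

$$g_{\beta'}(\dot\beta',\dot\beta')=g_{\beta'}(u^\circ,u^\circ)+2\dot\mu'(\varphi)-\langle\beta',C_{\varphi,\varphi}\beta'\rangle.$$

Since $Q\beta=0$, the last inner product equals $\langle u,Qu\rangle+\mu'(\gamma)$. Integrate by parts and subtract the same identity for $\beta'=\beta$. ∎

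This is a Weierstrass excess formula, and it does not require $u$ to be small. It also gives the second variation at any curve. Take $\mu'=\mu+a\eta$ with $\eta_0=\eta_1=0$, and write $\eta=\beta L(1+J)u$. Then

$$\frac12\frac{d^2}{da^2}\Big|_{a=0}\mathscr E(\mu+a\eta)=-\int_0^1\eta(\mathrm DV[\eta])\,dt=\int_0^1\big(g_\beta(u^\circ,u^\circ)-\langle u,Qu\rangle\big)dt.\tag{8}$$

### 2.2 The Otto Calculus as Leading Term

**Proposition 2.3.** Let $\mu^h$ be a regular family.

(a) $B_{\mu^h}$ is expandable with leading term $\sqrt{\bar\mu}$. The maps sending $\mu$ to $B_\mu$, $1/B_\mu$, $(1+J)^{-1}$ and $G_\mu^{\pm1}$ are tame at $\mu^h$, uniformly in the parameters.

(b) A potential $f$ is expandable if and only if $G_\mu f$ is. The leading term of $G_\mu f$ is $-\operatorname{div}(\bar\mu\nabla\bar f)$.

(c) If $\varphi$ and $f$ are expandable, so is $\gamma(\varphi,f)$, with leading term $\nabla\bar\varphi\cdot\nabla\bar f$.

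(d) The covariant derivative of an expandable field with respect to a parameter $t$ is expandable. In the chart, its leading term is minus the left side of (5).

The proof is in Appendix B.1. Applying (d) twice to the family $\mu^h+a\eta+b\eta'$ shows that the curvature tensor maps expandable fields to expandable fields. Its leading term is the curvature tensor of the Wasserstein space.

### 2.3 The Stability Condition

For a symmetric matrix $\Sigma$ define

$$q(\xi,\Sigma)=\tfrac14\big(I+\nabla^2\ell(\xi)\big)\big[\Sigma\nabla\ell(\xi),\Sigma\nabla\ell(\xi)\big]-\tfrac14\Big((\Sigma:\nabla^2)^2\ell(\xi)-(\Sigma:\nabla^2)^2\ell(0)\Big),\tag{9}$$

and let $\mathfrak c=\sup\{q(\xi,\Sigma):\xi\in\mathbb R^d,\ \|\Sigma\|_{\rm op}\le1\}$. This nonnegative constant depends only on the shape of the kernel.

**Proposition 2.4 (Spectral bound).** Consider a regular curve with velocity potential $\varphi$. Let $m$ be continuous on $[0,1]$, and suppose that $\|\nabla^2\bar\varphi_t(x)\|_{\rm op}\le m(t)$ whenever $\nabla\bar\varphi_t(x)=0$. Then, uniformly in $t$,

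$$Q_t\le h^2\big(\mathfrak c\,m(t)^2+o(1)\big).$$

The norm of $Q_t$ is of order one. The proposition says that its positive part is of order $h^2$ and is controlled by the points where the velocity vanishes. This resembles the lower bounds of Melin (1971) and Fefferman and Phong (1978). We give a direct proof in Appendix B.2.

**Definition 2.5.** For smooth positive $\mu,\nu$, let $Z=\{\nabla\bar\varphi_0=0\}$ be the fixed point set of the optimal map, and put

$$R=\max_{x\in Z}\max\big(\|\nabla T(x)\|_{\rm op},\|\nabla T(x)^{-1}\|_{\rm op}\big).$$

The pair $(\mu,\nu)$ is *stable* if

$$(4\mathfrak c-1)\log^2\frac{R+1}2<\pi^2.\tag{S}$$

In particular, every pair is stable when $\mathfrak c\le1/4$.

**Lemma 2.6.**

(a) For every kernel in Assumption 1.1, $\mathfrak c\le s/4$.

(b) For Matérn kernels with $s\le3$, $\mathfrak c\le1/4$.

(c) For every $d$ and $s$, $\mathfrak c<1/4$ if $\lambda_2,\dots,\lambda_s$ are sufficiently small.

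The proof is in Appendix B.3. For example, (a) shows that when $s=4$, every pair with $R\le11$ is stable.

**Corollary 2.7 (Coercivity).** Consider a regular curve whose leading term is the McCann interpolant of a stable pair. For all $u\in H_0^1([0,1];\mathcal H)$,

$$\int_0^1\big(h^2\|u^\circ\|^2-\langle u,Qu\rangle\big)dt\ge h^p\|u\|_{H^1([0,1];\mathcal H)}^2.\tag{10}$$

*Proof.* Choose $R'>R$ still satisfying (S), and put $\tau=1/(R'-1)$ and $b=\log\frac{R'+1}2$. The zero set of $\nabla\bar\varphi_t$ is $Z$ for every $t$. There the eigenvalues of $\nabla^2\bar\varphi_t$ have the form $a/(1+ta)$ with $1+a\in[1/R,R]$. Proposition 2.4 therefore applies with

$$m(t)=\big(\tau+\min(t,1-t)\big)^{-1}.$$

Let $\omega\in H_0^1(0,1)$. On $[0,\frac12]$ substitute $t+\tau=\tau e^r$ and $\omega=\sqrt{t+\tau}\,z(r)$. Since $z(0)=0$,

$$\int_0^{1/2}\dot\omega^2=\int_0^b\Big(z'^2+\frac{z^2}4\Big)+\frac{z(b)^2}2\ge\Big(\frac14+\frac{\pi^2}{4b^2}\Big)\int_0^{1/2}m^2\omega^2.$$

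The same holds on $[\frac12,1]$, and by (S) the constant exceeds $\mathfrak c$.

Take $\omega=\|u_t\|$. Skew-adjointness of $A_\varphi$ gives $|\dot\omega|\le\|u^\circ\|$. Thus $\pi^2\int\|u\|^2\le\int\|u^\circ\|^2$, and the left side of (10) is at least $\theta h^2\int\|u^\circ\|^2$ for a fixed $\theta>0$. Finally, $\dot u=u^\circ+A_\varphi u$ and $A_\varphi$ is polynomially bounded. ∎

### 2.4 Geodesics and the Logarithmic Map

**Theorem 2.8 (The Wasserstein limit of geodesics).** Let $(\mu,\nu)$ be a stable pair of smooth positive densities. For all sufficiently small $h$:

(a) The energy (2) has exactly one minimizer $\mu^h$ among curves of probability measures from $\mu$ to $\nu$. It solves the geodesic equation.

(b) The minimizer has a smooth density, bounded below uniformly in $(t,x,h)$. The density and the velocity potential are expandable, with leading terms $\bar\mu$ and $\bar\varphi$.

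(c) The endpoints are nonconjugate along $\mu^h$. There is a map $\mathcal G_h$, tame at $(\mu,\nu)\in(H_1^{-s})^2$, which assigns to nearby endpoints an ambient geodesic in $C^2([0,1];H_1^{-s})$, and $\mathcal G_h(\mu,\nu)=\mu^h$.

We define $\log_\mu\nu$ as the initial velocity of the minimizer. Its potential $\varphi_0$ then satisfies $\mathrm{id}+\nabla\varphi_0=T+O(h^2)$ in every $C^k$. Likewise $d_S^2(\mu,\nu)=W_2^2(\mu,\nu)+O(h^2)$.

The proof uses the linearization of (4).

**Lemma 2.9.** Given smooth $v$ on $[0,1]\times X$ and smooth mean-zero $r_0,r_1$, there are smooth $r,\chi$ such that $r$ has these boundary values and

$$\partial_tr+\operatorname{div}(r\nabla\bar\varphi+\bar\mu\nabla\chi)=0,\qquad\partial_t\chi+\nabla\bar\varphi\cdot\nabla\chi=v.\tag{11}$$

*Proof.* In Lagrangian coordinates the equations read

$$\partial_t\big[(r_t\circ T_t)\det\nabla T_t\big]=-\operatorname{div}\big(\mu(\nabla T_t)^{-2}\nabla(\chi_t\circ T_t)\big),\qquad\chi_t\circ T_t=\chi_0+\int_0^tv_a\circ T_a\,da.$$

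They determine $(r,\chi)$ from $(r_0,\chi_0)$. Since $\int_0^1(\nabla T_t)^{-2}dt=(\nabla T)^{-1}$, the terminal condition prescribes $\operatorname{div}(\mu(\nabla T)^{-1}\nabla\chi_0)$ as a smooth function of mean zero. This elliptic equation has a smooth solution. ∎

*Proof of Theorem 2.8.*

*An approximate geodesic.* Consider a regular curve with leading term $\bar\mu$. By Proposition 2.3 and (4), its acceleration potential $V$ is expandable with leading term zero. Add $h^{2j}r$ to the curve, where $j\ge1$ and each $r_t$ has mean zero. Compare, for the two curves, the power series of

$$\beta L\beta=\mu,\qquad G_\mu\varphi=\dot\mu,\qquad N_\gamma\beta=C_{\varphi,\varphi}\beta.$$

Up to $O(h^{2j+2})$, the potential $\varphi$ changes by $h^{2j}\chi$ and $V$ changes by $h^{2j}v$, where $r,\chi,v$ are related by (11). Starting from $\bar\mu$, Lemma 2.9 with $r_0=r_1=0$ therefore removes the coefficients of $V$ one at a time. Borel summation gives a regular curve $\tilde\mu^h$ with endpoints $\mu,\nu$ and negligible $V$.

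*An exact geodesic.* By Proposition 2.3(a), the map

$$\Phi:C^2([0,1];H_1^{-s})\to C([0,1];H^s/\mathbb R)\times(H_1^{-s})^2,\qquad\Phi(\mu_\cdot)=(V,\mu_0,\mu_1),$$

is tame at $\tilde\mu^h$. We claim that its derivative there has a polynomially bounded inverse.

Subtracting an affine function of $t$ reduces the linear problem to zero boundary values. By (1), (8) and (10), the bilinear form of $-\mathrm DV$ is coercive on $H_0^1([0,1];H_0^{-s})$ with constant $h^p$. The Lax–Milgram theorem gives a unique weak solution with a polynomial bound. Moreover, $\mathrm DV[\eta]$ equals $G_\mu^{-1}\ddot\eta$ plus terms in $\eta,\dot\eta$ with continuous, polynomially bounded coefficients. The equation thus upgrades the bound first to $H^2$ and then to $C^2$. This proves the claim.

Lemma A.1 now gives a tame local inverse of $\Phi$. Because $V$ is negligible at $\tilde\mu^h$, the map $\mathcal G_h=\Phi^{-1}(0,\cdot,\cdot)$ is tame at $(\mu,\nu)$. The geodesic $\mu^h=\mathcal G_h(\mu,\nu)$ differs negligibly from $\tilde\mu^h$ in $C^2([0,1];H^{-s})$. Invertibility of $\mathrm D\Phi$ at $\mu^h$ says that there is exactly one Jacobi field with any given endpoint values. This is nonconjugacy, and (c) follows.

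*Smoothness and positivity.* The equation $V=0$ expresses $\ddot\mu$ as a tame function of $(\mu,\dot\mu)$. Hence $\mathcal G_h$ is tame into $C^k([0,1];H^{-s})$ for every $k$. By local uniqueness it commutes with small translations of $X$. Lemma A.2 shows that $\mu^h-\tilde\mu^h$ is negligible in every $C^k([0,1]\times X)$. Thus $\mu^h$ is regular, and Proposition 2.3(b) gives the expansion of its potential.

*Global minimality.* Let $\mu'$ be any admissible curve of probability measures with the same endpoints. Apply (7) along $\mu^h$, where $V=0$. The inequality in (1) holds at every probability measure, so (10) yields

$$\mathscr E(\mu')-\mathscr E(\mu^h)\ge h^p\|B_{\mu'}-B_{\mu^h}\|_{H^1([0,1];\mathcal H)}^2.$$

This proves (a) and completes (b). ∎

### 2.5 Parallel Transport

**Theorem 2.10 (The Wasserstein limit of parallel transport).** Along a regular curve, the Sinkhorn parallel transport of an expandable vector is expandable, and the leading term of its potential solves (5). The transported field depends tamely on the curve in $C^1([0,1];H_1^{-s})$ and on the initial vector in $H_0^{-s}$.

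In particular, suppose that $(\mu,\nu)$ and $(\mu,\rho)$ are stable. Then the potential $f$ of $\operatorname{PT}_{\mu\to\nu}(\log_\mu\rho)$ satisfies, in every $C^k$,

$$\nabla f=\operatorname{PT}^{W_2}_{\mu\to\nu}(T_{\mu\to\rho}-\mathrm{id})+O(h^2).$$

*Proof.* Write $\Delta_{\bar\mu}=\operatorname{div}(\bar\mu\nabla\,\cdot\,)$. By Proposition 2.3, covariant differentiation acts on expandable potentials with leading operator

$$f\mapsto\partial_tf+\nabla\bar\varphi\cdot\nabla f-\Delta_{\bar\mu}^{-1}\operatorname{div}(\bar\mu\,\nabla^2\bar\varphi\,\nabla f).$$

This is a transport operator plus an operator bounded on every $H^k$. By Duhamel's formula, its inhomogeneous initial value problem has a unique smooth solution for smooth data. Solving order by order and summing gives an expandable field $\tilde w$ with the given initial value and negligible covariant derivative.

If $w$ is the exact parallel field, metric compatibility gives

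$$|w_t-\tilde w_t|_g\le\int_0^t|\nabla_a^{\rm LC}\tilde w|_g\,da,$$

which is negligible.

In the chart, $w$ solves a linear ODE whose coefficients are tame by Proposition 2.3(a) and the Koszul formula. Its propagators are $g$-isometries, hence polynomially bounded on $H_0^{-s}$. Lemma A.1 gives tame dependence on the data. Differentiating the ODE gives the same with any number of time derivatives on the curve and on $w$. Lemma A.2 then shows that $w$ is expandable. ∎

### 2.6 Two Instabilities

The operations above solve a boundary value problem or an isometric evolution. The geodesic initial value problem behaves differently.

**Theorem 2.11 (The exponential map).** Let $(\mu,\nu)$ be stable with $\mu\ne\nu$. There is $a>0$ such that, for small $h$, the differential of $\exp_\mu$ at $\log_\mu\nu$ has norm at least $e^{a/h}$ in the Sinkhorn metric.

*Proof.* Fix $h$ and extend $S$ by $S\beta=\beta$. By (8), Jacobi fields solve

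$$\dot u=A_\varphi u+S^{-1}y,\qquad\dot y=A_\varphi y-h^{-2}Qu.$$

For smooth $f$ the operator $A_f=h^{-2}L^{-1}[L,f]$ has order $-1$ and is compact. Hence $A_\varphi$, $S^{-1}-1$ and $Q+M_\gamma$ are compact. By Duhamel's formula, the propagator differs by a compact operator from that of $\dot u=y$, $\dot y=h^{-2}\gamma u$.

Consequently, the map $\dot u_0\mapsto u_1$ with $u_0=0$ is $M_{\omega_1}$ plus a compact operator, where

$$h^2\ddot\omega=\gamma\omega,\qquad\omega_0=0,\quad\dot\omega_0=1$$

pointwise on $X$. Test it on the normalized functions $\chi(x)\cos(kx_1)$, projected to $\beta_0^\perp$, with $\chi$ smooth and $k\to\infty$. These tend weakly to zero, so compact terms vanish in the limit, including those in the metric. The norm is thus at least $\|\omega_1\chi\|_{L^2}/\|\chi\|_{L^2}$ for every $\chi$, and hence at least $\max|\omega_1|$.

Fix $x\notin Z$. Then $\gamma_t(x)=|\nabla\bar\varphi_t(x)|^2+O(h^2)\ge4a^2$ on $[0,1]$ for some $a>0$. It follows that $\omega_1(x)\ge\frac h{2a}\sinh(2a/h)$. ∎

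Parallel imputation, as defined by SGM, ends with an exponential map. That step can be replaced by the push-forward $(\mathrm{id}+t\nabla f)_\#\nu$. By Theorem 2.10, the resulting curve is within $O(h^2)$ of the Wasserstein imputation in $W_2$.

The next result shows that a condition such as (S) is needed.

**Theorem 2.12 (Nearly Gaussian kernels).** Let $\mu,\nu$ be smooth and positive with $R>1$. There is $s_0$ such that, for the Matérn kernel of any order $s\ge s_0$, every regular curve with leading term $\bar\mu$ fails to minimize (2) for all small $h$.

The proof is in Appendix B.4.

## 3 Limit Theorems for Wasserstein Parallel Transport

Let $\hat\mu_n,\hat\nu_n,\hat\rho_n$ be the empirical measures of three independent samples of size $n$. Since $s>d/2$, Dirac masses are bounded in the Hilbert space $H^{-s}$, so the empirical measures satisfy a central limit theorem there.

As in SGM, plug-in operations are computed from the nearby ambient geodesics, here given by $\mathcal G_h$. At a fixed small $h$, the delta method and Theorems 2.8 and 2.10 give Gaussian limits for geodesics, logarithms and parallel transport between stable pairs. No hypothesis on the Sinkhorn interpolant is needed.

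We now let $h\to0$. For $\zeta\in C^\infty(X)$, the imputed rate of change of $\nu(\zeta)$ is

$$\Theta=\int\nabla\zeta\cdot\operatorname{PT}^{W_2}_{\mu\to\nu}(T_{\mu\to\rho}-\mathrm{id})\,d\nu.$$

Its Sinkhorn analogue is $\Theta_h=g(A_\zeta B_\nu,\operatorname{PT}_{\mu\to\nu}\log_\mu\rho)$. Choose $a_1,\dots,a_N$ with $\sum_ia_i=1$ and $\sum_ia_ii^{2j}=0$ for $1\le j<N$. With $h=n^{-\vartheta}$, put

$$\hat\Theta_n=\sum_{i=1}^Na_i\,\Theta_{ih}(\hat\mu_n,\hat\nu_n,\hat\rho_n).$$

**Theorem 3.1.** Let $(\mu,\nu)$ and $(\mu,\rho)$ be stable. There are smooth functions $I_\mu,I_\nu,I_\rho$, and a number $\vartheta_0>0$ independent of the densities, with the following property. If $0<\vartheta<\vartheta_0$ and $4N\vartheta>1$, then $\hat\Theta_n$ is defined with probability tending to one, and

$$\sqrt n(\hat\Theta_n-\Theta)\rightsquigarrow\mathcal N\big(0,\operatorname{Var}_\mu I_\mu+\operatorname{Var}_\nu I_\nu+\operatorname{Var}_\rho I_\rho\big).$$

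The nonparametric bootstrap converges conditionally to the same law, in probability.

*Proof.* By Theorems 2.8 and 2.10, $\Theta_h$ is tame at $(\mu,\nu,\rho)$, and its value there is expandable with leading term $\Theta$. We first show that its derivative converges.

*The derivative.* Perturb the three measures. Let $u$ and $\hat u$ be the resulting Jacobi fields along the geodesics from $\mu$ to $\nu$ and from $\mu$ to $\rho$. Along the first geodesic, let $w,z$ be parallel with $w_0=\log_\mu\rho$ and $z_1=A_\zeta B_\nu$. Write $\mathcal R$ for the curvature tensor. Commuting covariant derivatives, and using the symmetries of $\mathcal R$ and of Hessians, gives

$$\mathrm D\Theta_h=g\big(\nabla^{\rm LC}_{w_1}(A_\zeta\beta),u_1\big)+g\big(z_0,\nabla_t^{\rm LC}\hat u_0\big)+\int_0^1g\big(\mathcal R(w,z)\dot\beta,u\big)dt.$$

In each term the first argument of $g$ is expandable.

Along either geodesic, the Jacobi operator has potential $\mathrm DV$, whose leading term is given by (11). Let $a$ be an expandable vector and $b$ an expandable field. Lemma 2.9 and Borel summation give an expandable field $y$ such that, up to negligible errors,

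$$(\nabla_t^{\rm LC})^2y+\mathcal R(y,\dot\beta)\dot\beta=b,\qquad y_0=a,\quad y_1=0.$$

For a Jacobi field $u$, Green's identity gives

$$\int_0^1g(b,u)\,dt-g(a,\nabla_t^{\rm LC}u_0)=\big[g(\nabla_t^{\rm LC}y,u)\big]_0^1+\text{error}.$$

By Theorem 2.8(c), the error is a negligible multiple of the $H^{-s}$ norm of the endpoint perturbations. Each boundary term pairs such a perturbation with the potential of an expandable vector. Hence $\mathrm D\Theta_h$ converges in $(H^s/\mathbb R)^3$ to a smooth triple $(I_\mu,I_\nu,I_\rho)$.

*The limit.* By tameness, the Taylor remainder at the empirical measures is $O_{\mathbb P}(h^{-p}n^{-1})$. This is $o_{\mathbb P}(n^{-1/2})$ for small $\vartheta_0$. The extrapolated bias is $O(h^{2N})=o(n^{-1/2})$. Therefore

$$\hat\Theta_n-\Theta=(\hat\mu_n-\mu)(I_\mu)+(\hat\nu_n-\nu)(I_\nu)+(\hat\rho_n-\rho)(I_\rho)+o_{\mathbb P}(n^{-1/2}).$$

The bootstrap measures are also within $O_{\mathbb P}(n^{-1/2})$ of the population measures in $H^{-s}$, so they satisfy the same expansion. Both claims follow from the corresponding results for sample means. ∎

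**Remark 3.2 (Selecting the geodesic from the data).** For small $\vartheta_0$, the curve $\mathcal G_h(\hat\mu_n,\hat\nu_n)$ can be identified without knowing $\mu,\nu$. Take any probability-valued minimizer between the empirical measures. With probability tending to one, $\mathcal G_h(\hat\mu_n,\hat\nu_n)$ is the ambient geodesic with these endpoints that is nearest to it in $H^1([0,1];H^{-s})$.

To see this, let $\delta$ be the endpoint error in $H^{-s}$. Linear segments show that $d_S(\hat\mu_n,\hat\nu_n)\le d_S(\mu,\nu)+h^{-p}\delta$. Apply (7), and then (10) to $u$ minus the affine interpolant of its endpoint values. This places every empirical minimizer within $h^{-p}\sqrt\delta$ of $\mu^h$. By (10) and tameness, the energy with fixed endpoints is strictly convex on an $H^1$ ball of radius $h^p$ about $\mu^h$. That ball contains only one geodesic with the given endpoints.

## 4 Discussion

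With a suitable kernel, Sinkhorn geodesics, logarithms and parallel transport approximate their Wasserstein counterparts with all derivatives. The choice of kernel matters. Raising the Matérn order brings the cost closer to the quadratic cost, but Theorem 2.12 shows that it can destroy this smooth approximation. The kernels in Lemma 2.6(b)–(c) avoid the problem for all smooth positive endpoints.

Our results concern smooth positive densities on the torus, and the admissible bandwidth depends on the densities. We make no claim for domains with boundary, such as the ball used by SGM. We also do not claim that (S) is the exact threshold. Determining that threshold, and describing the minimizers beyond it, remain open.

## Appendix A. Technical tools

**Lemma A.1 (Tame maps).** Derivatives, products and compositions of tame maps are tame. Moreover:

(a) If an operator-valued tame map has a polynomially bounded inverse at the base point, its pointwise inverse is tame.

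(b) If $F_h$ is tame at a polynomially bounded point $x_h$ and $\mathrm DF_h(x_h)^{-1}$ is polynomially bounded, then $F_h$ is injective on a ball of radius $h^p$, and its inverse is tame at $F_h(x_h)$.

(c) The solution of a linear ODE on $[0,1]$ is a tame function of its coefficient and initial value, wherever these data and the propagators are polynomially bounded.

*Proof.* Cauchy's estimates bound each derivative polynomially on a smaller ball, which gives the first assertion. Part (a) follows from a Neumann series. For (b), the map $x\mapsto x-\mathrm DF_h(x_h)^{-1}(F_h(x)-y)$ is a $\frac12$-contraction on a ball of radius $h^p$ for large $p$. It preserves this ball if $\|y-F_h(x_h)\|\le h^{p'}$ for large $p'$, and its fixed point is holomorphic in $y$. Part (c) follows from Duhamel's formula and Gronwall's inequality. ∎

Call a family *moderate* if each of its $C^k$ norms is polynomially bounded. The next lemma is a quantitative form of the invariance argument of Ebin and Marsden (1970).

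**Lemma A.2 (Regularity from translations).** Let $x_h$ be moderate. Suppose that, for every $k$, $F_h$ is tame at $x_h$ as a map from a product of spaces $C^{k'}(P;H^{r'})$ into $C^k(P;H^r)$. Suppose also that $F_h(\tau_ax_h)=\tau_aF_h(x_h)$ for small translations $\tau_a$. Then $F_h(x_h)$ is moderate. If it differs negligibly in $C(P;H^r)$ from an expandable family, the difference is negligible in every $C^k(P\times X)$.

*Proof.* Differentiate the invariance identity repeatedly at $a=0$. The chain rule and Cauchy's estimates bound every spatial derivative of $F_h(x_h)$ polynomially in $C^k(P;H^r)$. Sobolev embedding proves moderateness. Interpolation between a negligible low norm and a polynomially bounded high norm gives a negligible intermediate norm. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Proposition 2.3

On expandable families, $L^{\pm1}$ act by their power series $1\mp\frac{h^2}2\Delta+\cdots$. Hence $A_f=h^{-2}L^{-1}[L,f]$ acts by a power series in $h^2$ of differential operators. Its first term is $-\mathcal L_{\nabla f}$, where $\mathcal L_v=v\cdot\nabla+\frac12\operatorname{div}v$. The first term of $C_{\varphi,f}$ is therefore multiplication by $\nabla\varphi\cdot\nabla f$.

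*The change of variables.* The equation $\beta L\beta=\mu^h$ has a formal solution starting with $\sqrt{\bar\mu}$, since each subsequent order only requires division by $2\sqrt{\bar\mu}$. Let $\tilde\beta$ be a Borel sum. Both $\tilde\beta$ and $L\tilde\beta$ are positive, so the associated operator $J$ is nonnegative. The derivative $\tilde\beta L(1+J)$ thus has a polynomially bounded inverse. Lemma A.1 gives a tame local inverse and an exact solution negligibly close to $\tilde\beta$. This solution is positive, so it equals $B_{\mu^h}$. It is expandable by Lemma A.2. Tameness of $1/\beta$, $(1+J)^{-1}$ and $G_\mu$ follows from Lemma A.1.

*The spectral gap.* Put $\alpha=L\beta$, which tends uniformly to $\sqrt{\bar\mu}$. Then

$$\langle J(1-J)(f\beta),f\beta\rangle=\frac12\iint(f(x)-f(y))^2\kappa(x-y)\alpha(x)\alpha(y)\ge(\min\alpha)^2\int f(1-L^{-1})f.\tag{12}$$

The right side is at least a constant times $h^2\operatorname{Var}_\mu f$. If $f\beta\perp\beta$ is an eigenvector of $J$ with eigenvalue $\lambda$, the left side is $(1-\lambda)\operatorname{Var}_\mu f$. Thus $(1-J)^{-1}=O(h^{-2})$ on $\beta^\perp$. By (3) and Lemma A.1, $G_\mu^{-1}$ is tame. This proves (a).

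*Potentials.* The series of $G_\mu f=(L\beta)A_f\beta+\beta LA_f\beta$ starts with $-\operatorname{div}(\bar\mu\nabla f)$, and all its coefficients have mean zero. Hence $G_\mu f=\eta$ has a formal solution for each expandable $\eta$ of mean zero. By (a), a Borel sum differs negligibly from the exact solution, and Lemma A.2 gives (b). The same argument applies to $N_\gamma\beta=C_{\varphi,f}\beta$, where each order requires division by $\sqrt{\bar\mu}$. This gives (c).

*The connection.* By (b), (c) and (6), the covariant derivative is expandable. Since $[\mathcal L_v,\mathcal L_{v'}]=\mathcal L_{[v,v']}$, the leading term of (6) is $-\mathcal L_v\sqrt{\bar\mu}$ with

$$v=\nabla\partial_t\bar f+\tfrac12\nabla(\nabla\bar\varphi\cdot\nabla\bar f)-\tfrac12[\nabla\bar f,\nabla\bar\varphi]=\nabla\partial_t\bar f+\nabla^2\bar f\,\nabla\bar\varphi.$$

In the chart this becomes $-2\sqrt{\bar\mu}\,\mathcal L_v\sqrt{\bar\mu}=-\operatorname{div}(\bar\mu v)$, proving (d). ∎

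### B.2 Proof of Proposition 2.4

The formula $\log(1+a)=\int_0^\infty(1-e^{-\tau a})e^{-\tau}d\tau/\tau$ gives a Lévy–Khintchine representation

$$\ell(\xi)=\int(1-\cos\xi\cdot z)\,\mathfrak m(dz),\tag{13}$$

where $\mathfrak m\ge0$ has finite moments of every order at least two. In particular $\|\nabla^2\ell\|_{\rm op}\le1$, since $\nabla^2\ell(0)=I$. Direct differentiation shows that all derivatives of $\ell$ of positive order are bounded, and that

$$I-\nabla^2\ell(\xi)\ge c_0\min(|\xi|^2,1)\,I\quad\text{for some }c_0>0.\tag{14}$$

Conjugate all operators by the isometry $L^{1/2}:\mathcal H\to L^2$. For a symbol $a(x,\xi)$ with bounded derivatives of all orders, define

$$\operatorname{Op}(a)e^{in\cdot x}=\sum_k\hat a\big(k,h(n+k/2)\big)e^{i(n+k)\cdot x}.$$

Each summand is a Fourier multiplier followed by a shift. Summing over $k$ shows that $\operatorname{Op}(a)$ is uniformly bounded, is self-adjoint for real $a$, and tends strongly to multiplication by $a(\cdot,0)$. It also gives $\operatorname{Op}(a)\operatorname{Op}(b)=\operatorname{Op}(ab)+O(h)$.

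*Expansion of $Q$.* The operator $M_f$ sends mode $n$ to mode $n+k$ with coefficient $\hat f_k\exp\frac12(\ell(hn+hk)-\ell(hn))$. For $M_f^*$ the exponent has the opposite sign. Taylor expansion gives

$$N_\gamma=\gamma-\tfrac{h^2}8\operatorname{Op}\big(\nabla^2\gamma[\nabla\ell,\nabla\ell]\big)+O(h^4).$$

Next put $a=h(k+k')/2$, $b=h(k-k')/2$ and $\xi=hn+a$. The operator

$$C_{\varphi,\varphi}-\nabla\varphi\cdot\operatorname{Op}(\nabla^2\ell)\nabla\varphi$$

sends mode $n$ to mode $n+k+k'$ with coefficient $\hat\varphi_k\hat\varphi_{k'}$ times

$$2h^{-2}\sinh\big(\ell(\xi+b)-\tfrac12\ell(\xi+a)-\tfrac12\ell(\xi-a)\big)+\nabla^2\ell(\xi+b)[k,k'].$$

Symmetrize in $k,k'$ and expand at $\xi$. The result is

$$h^2\Big(\tfrac1{12}\nabla^4\ell[k,k,k,k']+\tfrac1{12}\nabla^4\ell[k,k',k',k']-\tfrac14\nabla^4\ell[k,k,k',k']-\tfrac18\nabla^2\ell[k,k']\big(\nabla\ell\cdot(k-k')\big)^2\Big),$$

with remainder $O(h^4(1+|k|+|k'|)^C)$. The remainders here and for $N_\gamma$ are uniform in $\xi$, because the derivatives of $\ell$ are bounded and $|\ell(\xi+a)-\ell(\xi)|\le C\log(2+|a|)$. They can therefore be summed in operator norm.

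The terms of degree $(3,1)$ or $(1,3)$ in $(k,k')$ give symbols containing a factor $\nabla\varphi$. With $\Sigma=\nabla^2\varphi$, the terms of degree $(2,2)$ give

$$\tfrac14\nabla^2\ell[\Sigma\nabla\ell,\Sigma\nabla\ell]-\tfrac14(\Sigma:\nabla^2)^2\ell.$$

Also, $h^{-2}(\gamma-|\nabla\varphi|^2)$ is expandable, and $\nabla^2|\nabla\varphi|^2=2\Sigma^2$ where $\nabla\varphi=0$. Separating the value of the total symbol at $\xi=0$, we obtain

$$h^{-2}Q=-P_h+W+\operatorname{Op}(\mathfrak q)+O(h^2),\qquad P_h=h^{-2}\nabla\varphi\cdot\operatorname{Op}(I-\nabla^2\ell)\nabla\varphi\ge0.\tag{15}$$

Here $W(t,x)$ and $\mathfrak q(t,x,\xi)$ are smooth and independent of $h$, and $\mathfrak q(t,x,0)=0$. Where $\nabla\bar\varphi_t(x)=0$, we have $\mathfrak q=q(\xi,\nabla^2\bar\varphi_t(x))$.

*The function $W$.* Put $\psi=\sqrt{\bar\mu}$, $\partial_z=z\cdot\nabla$ and $a_z=\partial_z\bar\varphi$. Apply (15) to $L^{1/2}\beta$, use $Q\beta=0$, and let $h\to0$. By (13),

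$$W\psi=-\frac12\int a_z\,\partial_z^2(a_z\psi)\,\mathfrak m(dz).$$

In particular, $W$ is the scalar product of $\nabla\bar\varphi$ with a smooth vector field. For smooth $u$, integration by parts gives

$$\frac12\int\|\partial_z(a_zu)\|_{L^2}^2\,\mathfrak m(dz)-\int Wu^2=\frac12\int\|a_z\psi\,\partial_z(u/\psi)\|_{L^2}^2\,\mathfrak m(dz)\ge0.\tag{16}$$

The left side remains nonnegative for $u\in L^2$ with $u\nabla\bar\varphi\in H^1$. Indeed, by Friedrichs' commutator lemma, the mollifications $u^\delta$ satisfy $u^\delta\nabla\bar\varphi\to u\nabla\bar\varphi$ in $H^1$.

*Compactness.* It suffices to consider sequences $h\to0$, $t_h\to t$ and unit vectors $u_h\rightharpoonup u$ in $L^2$, and to prove

$$\limsup h^{-2}(u_h,Q_{t_h}u_h)_{L^2}\le\mathfrak c\,m(t)^2.$$

By (15) we may assume that $(u_h,P_hu_h)$ is bounded. By (14), the functions $v_h=u_h\nabla\varphi_{t_h}$ then satisfy

$$\sum_n\min(|n|^2,h^{-2})|\hat v_h(n)|^2\le C.$$

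Thus $v_h\to u\nabla\bar\varphi_t$ strongly in $L^2$, and the limit lies in $H^1$. The factorization of $W$ gives $\int Wu_h^2\to\int Wu^2$. Fatou's lemma in Fourier variables and (16) now yield

$$\limsup\,(u_h,(W-P_h)u_h)\le0.$$

Put $w_h=u_h-u$. Then $\limsup\|w_h\|_{L^2}\le1$ and $w_h\nabla\bar\varphi_t\to0$ in $L^2$. Since $\operatorname{Op}(\mathfrak q)\to0$ strongly, we may replace $u_h$ by $w_h$ in its quadratic form.

The symbol $\mathfrak q$ is Lipschitz in $x$, uniformly in $\xi$. So for each $\delta>0$ there is $C$ such that

$$\mathfrak c\,m(t)^2+2\delta+C|\nabla\bar\varphi_t|^2-\mathfrak q\ge\delta.$$

The left side is the square of a symbol, so its quantization is at least $-O(h)$. Hence $\limsup(w_h,\operatorname{Op}(\mathfrak q)w_h)\le\mathfrak c\,m(t)^2+2\delta$. Let $\delta\to0$. ∎

### B.3 Proof of Lemma 2.6

By (13),

$$(\Sigma:\nabla^2)^2\ell(\xi)-(\Sigma:\nabla^2)^2\ell(0)=\int(z\cdot\Sigma z)^2(1-\cos\xi\cdot z)\,\mathfrak m(dz)\ge0.$$

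Thus $q$ is at most the first term of (9). For $\|\Sigma\|_{\rm op}\le1$ that term is at most $\frac12|\nabla\ell|^2$. Since $|\nabla\ell|\le\sum_j\sqrt{\lambda_j}\le\sqrt{s/2}$, this proves (a).

For the Matérn kernel, put

$$w=\Big(1+\frac{|\xi|^2}{2s}\Big)^{-1},\quad e=\frac\xi{|\xi|},\quad a=e\cdot\Sigma e,\quad b^2=|\Sigma e|^2-a^2,\quad\tau=\operatorname{tr}\Sigma.$$

Differentiation gives

$$q=(1-w)\Big(\frac{sw}2\big[(1-w+2w^2)a^2+(1+w)b^2\big]-\frac F{2s}\Big),\tag{17}$$

where

$$F=(1+w)\big(\tfrac12\tau^2+\operatorname{tr}\Sigma^2\big)+4w^2\tau a+(12w^3-4w^2)a^2+8w^2b^2\ge0.$$

For $s=1$ the first term of (9) is at most $\frac12w(1-w^2)\le1/(3\sqrt3)<1/4$. As $\lambda_2,\dots,\lambda_s\to0$, the functions $\nabla\ell$ and $\nabla^2\ell$ converge uniformly to those of this case. This proves (c).

For (b), the expression (17) increases with $s$ at fixed $w$, so we may take $s=3$. Since $d\le5$,

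$$\operatorname{tr}\Sigma^2\ge a^2+2b^2+\tfrac14(\tau-a)^2.$$

With $y=\tau-a/3$ it follows that

$$F\ge(1+w)\big(\tfrac34y^2+\tfrac76a^2+2b^2\big)+4w^2ya+\big(12w^3-\tfrac83w^2\big)a^2+8w^2b^2.$$

The terms containing $y$ sum to at least $-\frac{16w^4}{3(1+w)}a^2\ge-\frac83w^3a^2$. Therefore

$$q\le\frac{a^2}{36}(1-w)(52w^3-38w^2+47w-7)+\frac{b^2}6(1-w)(w^2+7w-2).$$

The coefficient of $b^2$ is at most $\frac16(1-w)(8w-2)\le\frac3{16}$. The coefficient of $a^2$ equals

$$\tfrac14-\tfrac1{36}\big[w^2(52w^2-90w+39)+(46w^2-54w+16)\big].$$

The two quadratics have discriminants $-12$ and $-28$, so they are positive. Since $a^2+b^2\le1$, we conclude that $q\le1/4$. ∎

### B.4 Proof of Theorem 2.12

A regular curve has smooth positive densities, so all small smooth variations of zero mass are admissible. It suffices to find one for which (8) is negative. Below, $C$ and $c_1$ are positive constants independent of $s$, and $h\to0$ with $s$ fixed.

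Choose $x_0\in Z$ with $\nabla T(x_0)\ne I$. Then $\Sigma_t=\nabla^2\bar\varphi_t(x_0)\ne0$ for all $t$. Put $\hbar=h/\sqrt{2s}$ and fix a nonzero real radial $\chi\in C_c^\infty(\{2<|\xi|<3\})$. Let $U$ be the unit vector of $L^2$ with Fourier coefficients proportional to $\chi(\hbar n)e^{-in\cdot x_0}$. By Poisson summation, $U$ is concentrated at scale $\hbar$ about $x_0$, and

$$\|U\nabla\varphi_t\|_{L^2}\le C\hbar.$$

Set $u_t=\sin(\pi t)L^{-1/2}U$. We test (8) on $\Pi u$, where $\Pi$ is the projection onto $\beta^\perp$. Note that $(\Pi u)^\circ=\Pi u^\circ$ and $\langle\Pi u,Q\Pi u\rangle=\langle u,Qu\rangle$.

*The term containing $Q$.* In (15) we have $(U,P_hU)\le C$ and $(U,WU)\to W(t,x_0)=0$. Furthermore, $(U,\operatorname{Op}(\mathfrak q)U)$ tends to the average of $q(\sqrt{2s}\,\xi,\Sigma_t)$ with weight $\chi^2$. On the support of $\chi$, the variable $w$ in (17) lies between $1/10$ and $1/5$. Hence

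$$\int_0^1\langle u,Qu\rangle\,dt\ge h^2(c_1s-C).$$

*The metric term.* The matrix coefficients in B.2 show that $A_\varphi$ differs from $-ih^{-1}\operatorname{Op}(\nabla\ell)\cdot\nabla\varphi$ by an operator of norm at most $\frac12\sum_k|k|^2|\hat\varphi_k|+O(h)$. Since $|\nabla\ell|\le\sqrt{s/2}$, we obtain $\|u^\circ\|\le C$.

For $v=\Pi u^\circ$, inequality (12) gives

$$\langle J(1-J)^{-1}v,v\rangle=\sup_f\Big\{2\int f\alpha v-\langle J(1-J)(f\beta),f\beta\rangle\Big\}\le C\int\alpha v\,(1-L^{-1})^{-1}(\alpha v).$$

The function $\alpha v$ has mean zero. Up to a negligible error, its spectrum lies in $\{\hbar|n|\ge1\}$, where $1-L^{-1}\ge1/2$. The right side is therefore at most $C$. As $S=1+2J(1-J)^{-1}$, it follows that $g_\beta(v,v)\le Ch^2$.

The second variation (8) is thus at most $h^2(C-c_1s)$, which is negative for large $s$. ∎

## References

- Ambrosio, L. and Gigli, N. (2008). Construction of the parallel transport in the Wasserstein space. *Methods Appl. Anal.* 15.
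- Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X. and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS* 33.
- Cordero-Erausquin, D. (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I* 329.
- Ebin, D. and Marsden, J. (1970). Groups of diffeomorphisms and the motion of an incompressible fluid. *Ann. of Math.* 92.
- Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75.
- González-Sanz, A., Mordant, G. and Sheng, S. (2026). Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649.
- Hardion, M. and Lavenant, H. (2025). Gradient flows of potential energies in the geometry of Sinkhorn divergences. arXiv:2511.14278.
- Kono, H. (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.
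- Lang, S. (1999). *Fundamentals of Differential Geometry.* Springer.
- Lavenant, H., Luckhardt, J., Mordant, G., Schmitzer, B. and Tamanini, L. (2024). The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.
- Lavenant, H., Luckhardt, J. and Schmitzer, B. (2026). Approximation and computation of the geodesic Sinkhorn distance. arXiv:2610.02007.
- Lott, J. (2008). Some geometric calculations on Wasserstein space. *Comm. Math. Phys.* 277.
- Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2023). Central limit theorems for smooth optimal transport maps. arXiv:2312.12407.
- Melin, A. (1971). Lower bounds for pseudo-differential operators. *Ark. Mat.* 9.
- Mordant, G. and Xu, L. (2026). Convergence of the Sinkhorn Riemannian metric for finitely supported measures. arXiv:2609.14651.
- Navas, P. (2026). The information geometry of the Sinkhorn divergence on a Hilbert manifold. arXiv:2610.39850.
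- Otto, F. (2001). The geometry of dissipative evolution equations: the porous medium equation. *Comm. Partial Differential Equations* 26.
- Saidi, T. L., Gunsilius, F. and Mena, G. (2026). Second-order Sinkhorn geometry and $\sqrt n$-inference. arXiv:2610.36488.
- Saidi, T. L., et al. (2026). Wasserstein parallel transport for predicting the dynamics of statistical systems. Preprint.
- Xu, L. (2026). On the convergence of the Sinkhorn Riemannian metric for measures with density. arXiv:2612.40317.
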